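\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\Stab}{\mathrm{Stab}}

\title{Binary $k$-Center with Missing Entries under a Relaxed Threshold:\\ Tight Bounds on the Number of Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A center covers a binary string with missing entries if it agrees with at least a $\tau$-fraction of the known entries. We determine how many centers a polynomial-time algorithm needs in order to compete with the best $k$ centers, when it may lower the threshold by $\eps$ and cover $\delta n$ fewer of the $n$ strings. For every fixed $\tau\in(\frac12,1)$, every $k$, and all small $\eps$ and $\delta$, the answer is $2^{\Theta(k/(\delta\eps^2))}$: a randomized algorithm attains this bound, and a sufficiently small constant in the exponent makes the task NP-hard. Assuming the Unique Games Conjecture, we find the exact constant in the exponent as $k/\delta\to\infty$, for every pair of thresholds $\frac12<\tau'<\tau\le1$ and $\delta$ bounded away from $1$. For the minimum error correction objective of haplotype assembly, we show that a small additive error $\eps$ takes $2^{\Theta(k/\eps^2)}$ centers for every $k\ge2$, again by a randomized algorithm and a matching NP-hardness result.
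\end{abstract}

\section{Introduction}

Consider $n$ strings $x_1,\dots,x_n\in\{0,1,\star\}^m$, where $\star$ marks a missing entry and $x_i$ has $m_i\geq 1$ known entries. A \emph{center} $y\in\{0,1\}^m$ \emph{covers} $x_i$ \emph{at threshold} $\tau$ if it agrees with at least $\tau m_i$ of them. Dargaj, Filos-Ratsikas and Goldberg~\cite{DFG} introduced the problem $(k,\tau)$-\textsc{center} of covering all strings by $k$ centers, and its variant \textsc{max}-$(k,\tau)$-\textsc{center} of covering as many as possible. They proved NP-hardness for every $k$ and every $\tau\in(\frac12,1)$. They also asked for approximation algorithms, having found no constant-factor guarantee for any $\tau>\frac12$.

In applications, neither the number of centers nor the threshold has to be met exactly. We study what can be achieved when both are relaxed.

\paragraph{Delegated Voting.} The strings are ballots, the centers are the platforms of delegates, and a voter delegates to someone who agrees with her often enough. Suppose that $k$ well-chosen delegates would attract the electorate. How many delegates does a party need if it must compute their platforms, and if voters tolerate slightly more disagreement?

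\paragraph{DNA Sequencing.} The strings are reads and the centers are haplotypes. The usual objective is \emph{minimum error correction} (MEC), the number of entries that must be changed to make every read consistent with one of $k$ haplotypes. How long must an efficiently computed list of haplotypes be to explain the reads nearly as well as the best $k$?

\medskip\noindent For complete strings and fixed $k$, a small slack removes the difficulty. If $k$ centers cover all strings at threshold $\tau$, known approximation schemes find $k$ centers that do so at threshold $\tau-\eps$~\cite{JXL,FGPS}. We show that slack also helps when entries are missing, in an arbitrary pattern. The price is an exponential number of centers, and we determine the exponent.

\subsection{Our Contributions}

All parameters are rational constants. We write $\OPT$ for the largest number of strings that $k$ centers cover at threshold $\tau$.

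\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{problem}[relaxed $(k,\tau,\tau',\delta)$-\textsc{center} with $L$ centers]\label{prob}\ \\
\textbf{Input:} $n$ strings in $\{0,1,\star\}^m$.\\
\textbf{Output:} At most $L$ centers that cover at least $\OPT-\delta n$ strings at threshold $\tau'$.
\end{problem}
\end{minipage}}
\end{center}

\noindent Two complementary centers cover everything at threshold $\frac12$, so only $\tau'>\frac12$ is of interest. Our main result is tight in $k$, $\eps$ and $\delta$ simultaneously.

\begin{theorem}\label{thm:main}
For every $\tau\in(\frac12,1)$ there are $c,\eps_0>0$ such that, for all $k\ge1$, $0<\eps\le\eps_0$ and $0<\delta\le\frac1{32}$, relaxed $(k,\tau,\tau-\eps,\delta)$-\textsc{center} is
\begin{itemize}
\item[(a)] solvable in randomized polynomial time with $2^{O(k/(\delta\eps^2))}$ centers,
\item[(b)] NP-hard with $2^{ck/(\delta\eps^2)}$ centers.
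\end{itemize}
\end{theorem}

For fixed thresholds we can identify the constant in the exponent. Let $\Phi$ be the standard normal distribution function. Put $\gamma=2\tau-1$, and let $\mathcal M_\gamma$ be the set of signed measures $\mu$ on $[-1,1]$ with total variation at most $1$ and $\int z\,d\mu(z)\ge\gamma$. Define
\begin{equation}\label{eq:V}
V_\mu(t)=\int_\R\Big|\int\Phi'(r-tz)\,d\mu(z)\Big|\,dr,\qquad V(t)=\min_{\mu\in\mathcal M_\gamma}V_\mu(t),
\end{equation}
\[
t^*=\sup\{t>0:V(t)<2\tau'-1\},\qquad \kappa(\tau,\tau')=\tfrac12(t^*)^2 .
\]
This has a statistical meaning. A hidden bit has correlation at least $\gamma$ with a signal $z\in[-1,1]$, and we observe $tz$ plus standard Gaussian noise. Then $t^*$ is the signal strength from which the bit can always be guessed with probability $\tau'$.

\begin{theorem}\label{thm:exact}
Let $\frac12<\tau'<\tau\le1$, $\kappa=\kappa(\tau,\tau')$ and $\beta>0$. For all $k\geq1$ and $0<\delta\le1-\beta$ with $k/\delta$ large enough, relaxed $(k,\tau,\tau',\delta)$-\textsc{center} is
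\begin{itemize}
\item[(a)] solvable in randomized polynomial time with $\exp((\kappa+\beta)k/\delta)$ centers,
\item[(b)] NP-hard with $\exp((\kappa-\beta)k/\delta)$ centers, assuming the Unique Games Conjecture.
\end{itemize}
Moreover, $\kappa(1,\tau')=\frac12\Phi^{-1}(\tau')^2$.
\end{theorem}

When nearly all strings can be covered, the factor $1/\delta$ disappears from the exponent and the factor $k/\eps^2$ remains.

\begin{theorem}\label{thm:all}
For every $\tau\in(\frac12,1)$ there are $c,\eps_0>0$ such that the following hold for $0<\eps\le\eps_0$ and $0<\eta\le\frac14$.
\begin{itemize}
\item[(a)] For every $k$, if $\OPT\ge(1-\eta)n$, then $2^{O(k/\eps^2)}\log(1/\eta)$ centers that cover $(1-3\eta)n$ strings at threshold $\tau-\eps$ can be found in randomized polynomial time. If $\OPT=n$, then $2^{O(k/\eps^2)}\log(4n)$ centers suffice to cover all strings.
\item[(b)] For every $k\ge8$, it is NP-hard to distinguish instances with $\OPT\ge(1-\eta)n$ from instances in which no center covers more than $2^{-ck/\eps^2}n$ strings at threshold $\tau-\eps$.
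\item[(c)] Assuming the $d$-to-$1$ Conjecture with perfect completeness, (b) holds with $\OPT=n$ for every $k\ge2d+4$. Here $c$ and $\eps_0$ also depend on $d$.
\end{itemize}
\end{theorem}

The \emph{error rate} of a set $Y$ of centers is $\sum_i\min_{y\in Y}d_H(x_i,y)/\sum_im_i$, where $d_H$ counts disagreements on known entries. This is the MEC, or $k$-median, objective.

\begin{theorem}\label{thm:mec}
There are $c,\eps_0>0$ such that, for all $k\ge2$ and $0<\eps\le\eps_0$, finding centers whose error rate exceeds that of the best $k$ centers by at most $\eps$ is possible in randomized polynomial time with $2^{O(k/\eps^2)}$ centers, and NP-hard with $2^{ck/\eps^2}$ centers.
\end{theorem}

Table~\ref{tab} collects these bounds. Theorem~\ref{thm:mec} also yields a hardness result for matrix completion (Corollary~\ref{cor:rank}). In all our hard instances, each string has a constant number of known entries.

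\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Goal & Range & Centers & Lower bound needs\\
\midrule
$\OPT-\delta n$ at $\tau-\eps$ & $k\ge1$, $\tau<1$ & $2^{\Theta(k/(\delta\eps^2))}$ & $\mathrm{NP}\not\subseteq\mathrm{BPP}$\\
$\OPT-\delta n$ at $\tau'$ & $k/\delta\to\infty$ & $\exp((\kappa+o(1))k/\delta)$ & the same, and UGC\\
$0.9n$ at $\tau-\eps$, if $\OPT\ge0.99n$ & $k\ge8$, $\tau<1$ & $2^{\Theta(k/\eps^2)}$ & $\mathrm{NP}\not\subseteq\mathrm{BPP}$\\
error rate within $\eps$ & $k\ge2$ & $2^{\Theta(k/\eps^2)}$ & $\mathrm{NP}\not\subseteq\mathrm{BPP}$\\
\bottomrule
\end{tabular}
\caption{The number of centers needed in randomized polynomial time. The ranges of $\eps$ and $\delta$ are those in the theorems.}\label{tab}
\end{table}

The upper and lower bounds have a common source. Our algorithm rounds a semidefinite program with a Gaussian vector, and a string is covered when this vector has an unusually large component in one direction. For the lower bounds, we prove that when a Gaussian input is weakly correlated with a hidden vector, a large deviation of the hidden vector acts essentially as a translation (Lemma~\ref{lem:key}). Translations are exactly what the algorithm uses, which is why the exponents match.

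\subsection{Discussion and Related Work}

For complete strings and $k=1$, maximizing coverage is the problem Close to Most Strings~\cite{BLLPW}. With complete strings, the sum objective is hypercube segmentation~\cite{KPR}, which has approximation schemes for fixed $k$~\cite{AS,OR}. With missing entries, MEC is APX-hard~\cite{CIKT}, and there are parameterized algorithms for $k$-center~\cite{EGKOS,FSS}. To our knowledge, the number of centers needed for an additive guarantee with arbitrary missing entries has not been determined before.

At threshold $1$, covering all strings contains graph colouring~\cite{DFG}. The hardness of approximate colouring~\cite{KOWZ} therefore gives a lower bound exponential in $k$, but that reduction allows no slack. The closest results with slack concern matrix completion. Following Hardt et al.~\cite{HMRW}, Chawin and Haviv~\cite{CH} showed that, for large $k$ and a range of $\eps$, it is NP-hard to fit \emph{every} known entry of a bounded rank-$k$ matrix within $\eps$ using a bounded matrix of rank $O(k/(\eps^2\log(1/\eps)))$. Our guarantees concern averages over entries, and the optimal solution may itself make errors.

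Our algorithm combines familiar ideas. The relaxation is a version of the max-norm relaxation of rank~\cite{SS}. The change of measure is the one used to prove the dual Sudakov inequality~\cite{LT}, and it is related to the roundings of~\cite{KMS98,RS}. Our reduction follows the long-code method of Khot et al.~\cite{KKMO} and Dinur, Mossel and Regev~\cite{DMR}, with the invariance principle of~\cite{MOO}. Raghavendra~\cite{Rag} showed that, under the Unique Games Conjecture, a semidefinite program is optimal for every fixed constraint satisfaction problem, but his theorem does not provide the rates. The main new ingredients here are the tail bound of Section~\ref{sec:gauss} and the two tests of Section~\ref{sec:tests}.

\section{Technical Prerequisites}

From now on, known entries and centers take values $\pm1$, and missing entries are $0$. Put $\corr(x_i,y)=\langle x_i,y\rangle/m_i$. Then $y$ covers $x_i$ at threshold $\tau$ exactly when $\corr(x_i,y)\ge\gamma=2\tau-1$. Similarly, $\gamma'=2\tau'-1$. We write $\clip(r)$ for the point of $[-1,1]$ nearest to $r$. Finite sets carry the uniform measure, and $\|M\|$ is the operator norm of a matrix $M$.

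\subsection{Gaussian Space}

The letters $G,G',X$ denote independent standard Gaussian vectors of the appropriate dimensions, and $\xi$ is a standard Gaussian number. Norms and inner products of functions refer to Gaussian measure. For a bounded measurable $g$ and a possibly rectangular matrix $M$ with $\|M\|<1$, define
\[
U_Mg(x)=\E\,g\big(Mx+(I-MM^{\top})^{1/2}G\big),\qquad Hg(v)=\E\,g(v+G).
\]
For a number $r$, the Ornstein--Uhlenbeck operator $U_r=U_{rI}$ is self-adjoint and multiplies the Hermite component of degree $j$ by $r^j$; see~\cite{OD}. The functions $\mathcal E_v(y)=\exp(\langle v,y\rangle-|v|^2/2)$ satisfy
\[
Hg(v)=\langle g,\mathcal E_v\rangle,\qquad \langle\mathcal E_v,\mathcal E_{v'}\rangle=\exp\langle v,v'\rangle,\qquad U_r\mathcal E_v=\mathcal E_{rv}.
\]

\begin{theorem}[Gaussian isoperimetry~\cite{Bor,ST}]\label{thm:iso}
If a closed set has Gaussian measure at least $\frac12$, then the points at distance more than $r$ from it have measure at most $\exp(-r^2/2)$.
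\end{theorem}

\subsection{The Invariance Principle}

Let $\Lambda$ be a finite set, and let $\chi=(\chi_1,\chi_2,\dots)$ be an orthonormal basis of the space $L_0^2(\Lambda)$ of mean-zero functions. Every $F:\Lambda^N\to\R$ can be written uniquely as $F(q)=Q(\chi(q_1),\dots,\chi(q_N))$. Here $Q$ is \emph{multilinear}: its variables form $N$ blocks, and each monomial contains at most one variable from each block. We abbreviate this as $F=Q(\chi)$, and write $\|Q\|^2=\E F^2$ for the sum of the squared coefficients.

The \emph{influence} $\Inf_\ell^{\le D}$ is the sum of the squared coefficients of the monomials of degree at most $D$ that meet block $\ell$. It is convex in $F$, and $\sum_\ell\Inf_\ell^{\le D}\le D\|Q\|^2$. The noise operator $T_{1-\alpha}$ multiplies the part of degree $r$ by $(1-\alpha)^r$ and preserves the range $[-1,1]$.

The next statement is~\cite[Theorem 3.18]{MOO}, after approximating a Lipschitz function by a smooth one.

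\begin{theorem}\label{thm:moo}
For all $\Lambda$, $D$ and $\alpha>0$ there is $\iota>0$ with the following property. If a multilinear $Q$ has degree at most $D$, norm at most $1$ and all influences at most $\iota$, then $|\E\Psi(Q(\chi))-\E\Psi(Q(G))|\le\alpha$ for every $1$-Lipschitz $\Psi$.
\end{theorem}

\subsection{Projection Games}

A \emph{$d$-to-$1$ game} is a bipartite multigraph on $A\cup B$ with rational probability weights on its edges. Each edge $e=(a,b)$ carries a map $\pi_e:[N']\to[N]$ under which every point has at most $d$ preimages. A labeling $\lab$ maps $A$ to $[N]$ and $B$ to $[N']$, and it satisfies $e$ if $\pi_e(\lab(b))=\lab(a)$. The \emph{value} of the game is the largest weight that a labeling satisfies.

Let $\mathsf H_d$ be the following statement: for every $\zeta>0$ there are $N,N'$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. Let $\mathsf H_d^*$ be the same statement with $1$ in place of $1-\zeta$.

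\begin{theorem}[\cite{KMS17,DKKMS,BKS,KMS23}]\label{thm:221}
$\mathsf H_2$ holds.
\end{theorem}

The statement $\mathsf H_1$ is Khot's Unique Games Conjecture, and $\mathsf H_d^*$ is his $d$-to-$1$ Conjecture with perfect completeness~\cite{Khot}. Recent preprints give proofs of $\mathsf H_1$~\cite{OAI1}, $\mathsf H_2^*$~\cite{OAI2} and $\mathsf H_4^*$~\cite{FMW}. We keep these statements as explicit hypotheses, and use them only in Theorems~\ref{thm:exact}(b) and~\ref{thm:all}(c).

\section{The Algorithm}

Consider the following semidefinite program in vectors $u_1,\dots,u_n,v_1,\dots,v_m$, where $p_i=|u_i|^2$. Maximize $\sum_ip_i$ subject to
\begin{gather}
p_i\le1,\qquad |v_j|^2=k,\qquad |\langle u_i,v_j\rangle|\le p_i\qquad\text{for all }i,j,\label{eq:sdp1}\\
\frac1{m_i}\sum_jx_{i,j}\langle u_i,v_j\rangle\ge\gamma p_i\qquad\text{for all }i.\label{eq:sdp2}
\end{gather}
Its value is at least $\OPT$. Indeed, given centers $y_1,\dots,y_k$, take $v_j=(y_{1,j},\dots,y_{k,j})$. Let $u_i$ be the $l$-th unit vector for some $y_l$ that covers $x_i$, and let $u_i=0$ if there is none. As is customary, we ignore the arbitrarily small numerical error in solving the program and in sampling Gaussians.

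When $p_i>0$, put $z_{i,j}=\langle u_i,v_j\rangle/p_i\in[-1,1]$ and $c_i=\frac1{m_i}\sum_jx_{i,j}z_{i,j}$. Constraint~\eqref{eq:sdp2} says that $c_i\ge\gamma$. Given a possibly random function $\phi:\R\to\{\pm1\}$, we draw a center by
\[
y_j=\phi\big(\langle G,v_j\rangle/\sqrt k\big)\qquad(j\in[m]).
\]

\begin{lemma}\label{lem:round}
Assume~\eqref{eq:sdp1} and $p_i>0$. Let $t,\beta>0$ and $0<\eta\le1$. If $\frac1{m_i}\sum_jx_{i,j}\,\E\phi(tz_{i,j}+\xi)\ge b+\eta$, then
\[
\Pr[\corr(x_i,y)\ge b]\ \ge\ (\eta/2)^{1+1/\beta}\exp\Big(-\frac{(1+\beta)t^2k}{2p_i}\Big).
\]
\end{lemma}
\begin{proof}
We may assume $b\geq-1$. Let $a=t\sqrt k\,u_i/p_i$, so that $|a|^2=t^2k/p_i$. If $G$ is replaced by $G+a$, then $\langle G,v_j\rangle/\sqrt k$ acquires the law of $tz_{i,j}+\xi$. The expected correlation is then at least $b+\eta$. Since the correlation never exceeds $1$, the event $W=\{\corr(x_i,y)\ge b\}$ has probability at least $\eta/2$ under the shifted measure. That measure has density $\mathcal E_a$, so H\"older's inequality gives
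\[
\eta/2\le\Pr[W]^{\beta/(1+\beta)}\|\mathcal E_a\|_{1+\beta}=\Pr[W]^{\beta/(1+\beta)}\exp(\beta|a|^2/2).\qedhere
\]
\end{proof}

We also use the following consequence of Markov's inequality. Suppose that a random center serves each member of a weighted set of strings with probability at least $\pi$. Then, with probability at least $\frac23$, a list of $\lceil\pi^{-1}\ln(3/\alpha)\rceil$ independent centers misses at most an $\alpha$-fraction of the weight.

\subsection{Small Slack}

Let $\phi(r)=\mathrm{sign}(\eps r-\vartheta)$ with $\vartheta$ uniform in $[-1,1]$, and let $t=1/\eps$. Then $\E\phi(tz+\xi)=\E\,\clip(z+\eps\xi)$, which is within $\eps$ of $z$ for $z\in[-1,1]$. Lemma~\ref{lem:round} with $\beta=1$ and $\eta=\eps$ gives
\begin{equation}\label{eq:hit}
\Pr[\corr(x_i,y)\ge c_i-2\eps]\ge\frac{\eps^2}4\exp\Big(-\frac k{p_i\eps^2}\Big).
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}, \ref{thm:all} and~\ref{thm:mec}]
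A correlation of $\gamma-2\eps$ corresponds to the threshold $\tau-\eps$.

For Theorem~\ref{thm:main}(a), note that at least $\OPT-\delta n/2$ strings have $p_i\ge\delta/2$. Apply~\eqref{eq:hit} to them and take $\alpha=\delta/2$.

For Theorem~\ref{thm:all}(a), we have $\sum_i(1-p_i)\le\eta n$, so at least $(1-2\eta)n$ strings have $p_i\ge\frac12$. Take $\alpha=\eta$. The choice $\eta=1/(4n)$ gives the second claim.

For Theorem~\ref{thm:mec}, impose~\eqref{eq:sdp1} with all $p_i=1$, drop~\eqref{eq:sdp2}, and maximize $\sum_im_ic_i$. Then $\sum_im_i(1-c_i)/(2\sum_im_i)$ is at most the optimal error rate. Apply~\eqref{eq:hit} with $\eps/2$ in place of $\eps$, give string $i$ the weight $m_i$, and take $\alpha=\eps/2$. The served strings and the missed strings each add at most $\eps/2$ to the error rate.
\end{proof}

\subsection{The Exact Exponent}

The set $\mathcal M_\gamma$ is weak-$*$ compact. The map $z\mapsto\Phi'(\cdot-tz)$ is continuous into $L^1(\R)$, so $V_\mu(t)$ is weak-$*$ continuous on $\mathcal M_\gamma$. Hence the minimum in~\eqref{eq:V} is attained.

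\begin{lemma}\label{lem:V}
Each $V_\mu$ is nondecreasing, and $0<t^*<\infty$. We have $V(t)<\gamma'$ for $0<t<t^*$ and $V(t)>\gamma'$ for $t>t^*$. If $\tau=1$, then $t^*=\Phi^{-1}(\tau')$.
\end{lemma}
\begin{proof}
Let $f_t(r)=\int\Phi'(r-tz)\,d\mu(z)$. For $0\le t<t'$, the signed density $f_t$ is the image of $f_{t'}$ under the Markov kernel $r\mapsto(t/t')r+\sqrt{1-(t/t')^2}\,\xi$. Hence $V_\mu(t)\le V_\mu(t')$. The kernel has a positive density, so the inequality is strict if $f_{t'}$ takes both signs.

Replacing $\mu$ by its odd part keeps it in $\mathcal M_\gamma$ and does not increase $V_\mu$. Thus $V(t')$ has an odd minimizer. Its density $f_{t'}$ is odd, and nonzero because $\int rf_{t'}(r)\,dr\ge t'\gamma$. It follows that $V$ is strictly increasing.

Let $\mu^\circ$ have mass $\frac12$ at $1$ and $-\frac12$ at $-1$. The measure $\gamma\mu^\circ$ shows that $V(t)\le\gamma(2\Phi(t)-1)$. Integrating $f_t$ against $\clip(r/t)$ shows that $V(t)\ge\gamma-1/t$. These two bounds give $0<t^*<\infty$. Finally, $\mu^\circ$ is the only odd measure in $\mathcal M_1$, so $V(t)=2\Phi(t)-1$ when $\tau=1$.
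\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Choose $t>t^*$ and $\beta'\in(0,1)$ with $\frac{1+\beta'}{1-\beta'}\cdot\frac{t^2}2<\kappa+\beta$, and put $\eta=(V(t)-\gamma')/2>0$. For each $\mu\in\mathcal M_\gamma$, approximating the sign of $f_t$ gives a $\pm1$-valued step function $\phi$ with
\[
\int\E\phi(tz+\xi)\,d\mu(z)>\gamma'+\eta .
\]
This is an open condition on $\mu$. By compactness, a finite family of step functions serves all of $\mathcal M_\gamma$. The algorithm draws $\phi$ uniformly from this family.

If $p_i>0$, the measure that puts mass $x_{i,j}/m_i$ at $z_{i,j}$ for each $j$ lies in $\mathcal M_\gamma$. By Lemma~\ref{lem:round}, every string with $p_i\ge(1-\beta')\delta$ is therefore covered at threshold $\tau'$ with probability at least
\[
\pi=c\exp\Big(-\frac{1+\beta'}{1-\beta'}\cdot\frac{t^2k}{2\delta}\Big),
\]
where $c>0$ is independent of $k$ and $\delta$. There are at least $\OPT-(1-\beta')\delta n$ such strings. Take $\alpha=\beta'\delta$. The list then has at most $\exp((\kappa+\beta)k/\delta)$ centers once $k/\delta$ is large.
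\end{proof}

\section{Large Deviations under Weak Correlation}\label{sec:gauss}

Suppose that $M$ has norm at most $\theta$, where $\theta$ is small. For a typical $x$, the value $U_Mg(x)$ is close to the mean of $g$. The next lemma describes $U_Mg$ on the whole ball of radius $t/\theta$ around a typical point, with an error that does not depend on the dimension.

\begin{lemma}\label{lem:key}
Let $g$ be bounded and measurable, $\|M\|\le\theta$, $0<\theta\le\frac12$ and $t>0$. Then
\[
\E_X\sup_{|h|\le t/\theta}\big|U_Mg(X+h)-Hg(Mh)\big|\ \le\ 2\exp(3t^2)\,\theta\,\|g\|_2 .
\]
\end{lemma}
\begin{proof}
Put $B=M/\theta$, $\rho=\sqrt{1-\theta^2}$ and $Z=BX+(I-BB^\top)^{1/2}G'$. Then $Z$ is standard Gaussian. Define $g_z(y)=g(\theta z+\rho y)$. Comparing means and covariances shows that
\[
U_Mg(X+h)=\E\big[g(Mh+\theta Z+\rho G)\mid X\big]=\E\big[Hg_Z(Mh/\rho)\mid X\big].
\]
Since $|Mh|\le t$, it is enough to bound $\E_Z\sup_{|v|\le t}|Hg_Z(v/\rho)-Hg(v)|$.

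First we compare $g_Z$ with $g$. For $|v|\le t$ we have $\|\mathcal E_{2v/\rho}\|_2=\exp(2|v|^2/\rho^2)\le\exp(3t^2)$. Therefore
\begin{equation}\label{eq:cs}
|Hg_z(v/\rho)-Hg(v/\rho)|=\big|\langle U_{1/2}(g_z-g),\mathcal E_{2v/\rho}\rangle\big|\le\exp(3t^2)\,\|U_{1/2}(g_z-g)\|_2 ,
\end{equation}
and the right side does not involve $v$. Let $\Stab(r)=\langle g,U_rg\rangle$, which is the expected product of the values of $g$ at two $r$-correlated Gaussian points. Expanding the square gives
\[
\E_Z\|U_{1/2}(g_Z-g)\|_2^2=\Stab(\theta^2+\rho^2/4)-2\Stab(\rho/4)+\Stab(1/4).
\]
All three arguments lie in $[0,\frac12]$. On this interval $jr^{j-1}\le1$ for all $j\geq1$, so $\Stab$ is $\|g\|_2^2$-Lipschitz. The first argument differs from $\frac14$ by $3\theta^2/4$, and the second by at most $\theta^2/4$. Hence
\begin{equation}\label{eq:stab}
\E_Z\|U_{1/2}(g_Z-g)\|_2^2\le\tfrac54\theta^2\|g\|_2^2 .
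\end{equation}

Next we remove the factor $1/\rho$. We have $1/\rho-1\le\theta^2$ and $1/\rho\le2$, so $\rho^{-j}-1\le\theta^22^j$. Thus
\[
\|\mathcal E_{v/\rho}-\mathcal E_v\|_2^2=\sum_{j\ge0}(\rho^{-j}-1)^2\frac{|v|^{2j}}{j!}\le\theta^4\exp(4t^2),
\]
which gives $|Hg(v/\rho)-Hg(v)|\le\theta^2\exp(2t^2)\|g\|_2$. Combine this with~\eqref{eq:cs} and~\eqref{eq:stab}, and note that $\sqrt{5/4}+\theta\le2$.
\end{proof}

\begin{corollary}\label{cor:tail}
Let $g,\theta,t$ be as above, let $M_1,\dots,M_J$ be matrices of the same shape and norm at most $\theta$, and let $\mu_1,\dots,\mu_J\in\R$. With probability at least $1-\exp(-t^2/(2\theta^2))$,
\[
\sum_j\mu_jU_{M_j}g(X)\ \le\ \sup_{|h|\le t/\theta}\sum_j\mu_jHg(M_jh)+4\exp(3t^2)\,\theta\,\|g\|_2\sum_j|\mu_j| .
\]
\end{corollary}
\begin{proof}
Consider the set of points $x$ for which $\sum_j|\mu_j|\sup_{|h|\le t/\theta}|U_{M_j}g(x+h)-Hg(M_jh)|$ is at most the last term above. This set is closed. By Lemma~\ref{lem:key} and Markov's inequality, its measure is at least $\frac12$. The claimed inequality holds at every point within distance $t/\theta$ of it, so Theorem~\ref{thm:iso} applies.
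\end{proof}

\section{From Tests to Strings}

A \emph{channel} $P$ from $\Omega$ to $\Lambda$ assigns a distribution $P(\cdot\mid w)$ on $\Lambda$ to each $w\in\Omega$. We only use channels that have rational probabilities and send the uniform distribution to the uniform distribution. Such a channel defines a contraction $P:L_0^2(\Lambda)\to L_0^2(\Omega)$ by $Pf(w)=\E_{q\sim P(\cdot\mid w)}f(q)$. Given orthonormal bases $\chi$ and $\omega$ of the two spaces, its \emph{matrix} $M$ is defined by $P\chi=M\omega$, and $\|M\|=\|P\|$.

\begin{definition}
A \emph{$d$-test} consists of finite sets $\Sigma$ and $\Omega$, channels $P_1,\dots,P_J$ from $\Omega$ to $\Sigma^d$, and rational coefficients $\mu_j$ with $\sum_j|\mu_j|\le1$. Each channel must be invariant under permuting the $d$ output coordinates, and its matrix $M_j$ must have norm at most $\frac34$.
\begin{itemize}
\item[-] A \emph{decoder} is a function $\phi:\Sigma\to\{\pm1\}$. Its \emph{value} at $w\in\Omega$ is $\val(\phi,w)=\sum_j\mu_j\E_{q\sim P_j(\cdot\mid w)}\phi(q_1)$.
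\item[-] The test is \emph{$(\gamma_0,s)$-sound} if $\Pr[\sum_j\mu_jU_{I_N\otimes M_j}g(X)>\gamma_0]\le s$ for every $N$ and every measurable $g$ with values in $[-1,1]$.
\end{itemize}
\end{definition}

Soundness does not depend on the choice of bases. For $F:(\Sigma^d)^N\to\R$, write $P_\mu F=\sum_j\mu_jP_j^{\otimes N}F$. This is a function on $\Omega^N$.

\begin{lemma}\label{lem:inv}
For every $(\gamma_0,s)$-sound test and $\eta\in(0,1)$ there are $D$ and $\iota>0$ with the following property. If $F:(\Sigma^d)^N\to[-1,1]$ has $\Inf_\ell^{\le D}(F)\le\iota$ for all $\ell$, then $\Pr_w[P_\mu F(w)>\gamma_0+\eta]\le s+\eta$.
\end{lemma}
\begin{proof}
Let $\alpha=\eta^2/6$, choose $D$ with $(1-\alpha)^D\le\alpha$, and take $\iota$ from Theorem~\ref{thm:moo} for both $\Sigma^d$ and $\Omega$. Let $Q$ be the polynomial representing the part of $T_{1-\alpha}F$ of degree at most $D$. Then $\|Q(\chi)-T_{1-\alpha}F\|_2\le\alpha$. Put $g=\clip\circ Q$. Theorem~\ref{thm:moo}, applied to the distance from $[-1,1]$, gives $\E|Q(G)-g(G)|\le2\alpha$.

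Define $Q'(X_1,\dots,X_N)=\sum_j\mu_jQ(M_jX_1,\dots,M_jX_N)$. The $M_j$ are contractions, so $Q'$ has degree at most $D$, norm at most $1$ and influences at most $\iota$. By multilinearity,
\[
Q'(\omega)=P_\mu[Q(\chi)]\qquad\text{and}\qquad Q'(X)=\sum_j\mu_jU_{I_N\otimes M_j}Q(X).
\]
Each operator $U_M$ contracts $L^1$, so $Q'(X)$ is within $2\alpha$ of $\sum_j\mu_jU_{I_N\otimes M_j}g(X)$ in $L^1$. Also, $P_j^{\otimes N}$ preserves degrees and shrinks the part of degree $r$ by a factor of at least $(4/3)^r$. Hence
\[
\|P_\mu F-Q'(\omega)\|_2\le\alpha+\max_r\,(3/4)^r\big(1-(1-\alpha)^r\big)\le3\alpha .
\]
Let $\Psi$ be $0$ below $\gamma_0$, $1$ above $\gamma_0+\eta$, and linear in between. It is $(1/\eta)$-Lipschitz. The two estimates, together with Theorem~\ref{thm:moo} for $Q'$, give $\E\Psi(P_\mu F)\le s+(3\alpha+\alpha+2\alpha)/\eta=s+\eta$.
\end{proof}

\begin{proposition}\label{prop:red}
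Fix a $(\gamma_0,s)$-sound $d$-test and $\eta\in(0,1)$. Under $\mathsf H_d$, it is NP-hard to distinguish the following cases, even when all strings have the same constant number of known entries.
\begin{itemize}
\item[-] \textbf{Yes:} There are centers $y_\phi$, one for each decoder $\phi$, such that the law of $(\corr(x_i,y_\phi))_\phi$ for uniform $i\in[n]$ is within total variation distance $\eta$ of the law of $(\val(\phi,w))_\phi$ for uniform $w\in\Omega$.
\item[-] \textbf{No:} Every center has correlation greater than $\gamma_0+\eta$ with at most $(s+\eta)n$ strings.
\end{itemize}
Under $\mathsf H_d^*$, the Yes case can also guarantee that for every $i$ there is a $w$ with $\corr(x_i,y_\phi)=\val(\phi,w)$ for all $\phi$.
\end{proposition}
\begin{proof}
Adding two copies of $P_1$ with opposite coefficients, we may assume that $\sum_j|\mu_j|=1$. Let $\eta'=\eta/4$, and take $D,\iota$ from Lemma~\ref{lem:inv} for $\eta'$. Choose $R$ with $\exp(-R\eta'^2/2)\le\eta'$. We reduce from $d$-to-$1$ games with a parameter $\zeta<\min\{\eta'/R,\ \eta'\iota^2/(4d^2D)\}$.

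\emph{Construction.} For every edge $e$, fix an injection $[N']\to[N]\times[d]$ whose first component is $\pi_e$. Reading the entries of $q\in(\Sigma^d)^N$ along this injection gives a word $q^e\in\Sigma^{N'}$.

For $w\in\Omega^N$, consider the random pair $(\mathrm{sign}\,\mu_j,\,q)$, where $j$ has probability $|\mu_j|$ and $q\sim P_j^{\otimes N}(\cdot\mid w)$. All these probabilities have a common constant denominator $S$. Hence the pair is a uniformly random member of some list $(\varsigma_{w,h},q_{w,h})_{h\in\mathbb Z_S}$.

The coordinates of our strings are indexed by $[R]\times\mathbb Z_S\times B\times\Sigma^{N'}$. A random string is generated as follows.
\begin{enumerate}
\item Draw $a\in A$ according to the edge weights, and draw a uniform $w\in\Omega^N$.
\item Independently for each $r\in[R]$, draw an edge $e_r=(a,b_r)$ at $a$ according to the weights, and a uniform offset $o_r\in\mathbb Z_S$.
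\item For all $r$ and $h$, put the entry $\varsigma_{w,h}$ at coordinate $(r,\,h+o_r,\,b_r,\,q_{w,h}^{e_r})$. All other entries are missing.
\end{enumerate}
These $RS$ coordinates are distinct. The number $T$ of possible outcomes is polynomial. Our instance contains $\lceil pT/\eta'\rceil$ copies of each outcome of probability $p>0$. A uniform string of the instance is then within total variation distance $\eta'$ of the random string.

\emph{Completeness.} Given an optimal labeling, let $y_\phi(r,h,b,q')=\phi(q'_{\lab(b)})$. If $e_1,\dots,e_R$ are all satisfied, the random string has correlation exactly $\val(\phi,w_{\lab(a)})$ with $y_\phi$, for every $\phi$. This condition fails with probability at most $R\zeta\le\eta'$, and it never fails if the game has value $1$. Since $w_{\lab(a)}$ is uniform in $\Omega$, the claims about the Yes case follow.

\emph{Soundness.} Let the game have value at most $\zeta$, and fix a center $y$. Define
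\[
f_b(q')=\E_{r,h}\,y(r,h,b,q'),\qquad F_a(q)=\E_{e=(a,b)}\,f_b(q^e).
\]
Given $a$ and $w$, the correlation of $y$ with the random string is an average of $R$ independent variables in $[-1,1]$. Because of the offsets, its mean is $P_\mu F_a(w)$. By Hoeffding's inequality, it exceeds its mean by more than $\eta'$ with probability at most $\eta'$.

Call $a$ \emph{influential} if $\Inf_\ell^{\le D}(F_a)>\iota$ for some $\ell$, and give it such a label $\ell$. A monomial of $f_b$ that involves at most $D$ blocks after the substitution $q\mapsto q^e$ has degree at most $dD$. Together with convexity, this gives
\[
\iota<\E_{e=(a,b)}\Inf_\ell^{\le D}\big(q\mapsto f_b(q^e)\big),\qquad
\Inf_\ell^{\le D}\big(q\mapsto f_b(q^e)\big)\le\min\Big\{1,\sum_{\ell'\in\pi_e^{-1}(\ell)}\Inf_{\ell'}^{\le dD}(f_b)\Big\}.
\]
So for at least an $\iota/2$ fraction of the edges at $a$, some $\ell'\in\pi_e^{-1}(\ell)$ has $\Inf_{\ell'}^{\le dD}(f_b)\ge\iota/(2d)$. Each $b$ has at most $2d^2D/\iota$ labels with influence this large; give it a random one, if there is any. In expectation, this labeling satisfies at least an $\iota^2/(4d^2D)$ fraction of the edges at each influential vertex. By the choice of $\zeta$, the influential vertices have total weight at most $\eta'$.

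Lemma~\ref{lem:inv} applies to all other $a$. Thus the random string has correlation greater than $\gamma_0+2\eta'$ with probability at most $s+3\eta'$. Passing to the instance adds at most $\eta'$.
\end{proof}

\section{Hardness Results}\label{sec:tests}

\subsection{Small Slack}

Our first test uses the following fact. For $\psi\ge0$, the function $H\psi$ is almost log-convex on the unit ball. Its values at three equally spaced points therefore cannot be proportional to $0,1,2$. A decoder produces exactly this pattern, at an arbitrarily small scale.

\begin{proposition}\label{prop:three}
For all $\gamma\in(0,1)$ and $d\ge1$ there are $c_1,C,\sigma_0>0$ such that, for every integer $K\ge2$ and rational $\sigma\in(0,\sigma_0]$, there is a $d$-test with the following properties.
\begin{itemize}
\item[(i)] $\Omega$ splits into $(d+2)K$ equal parts, and for each part some decoder has value $\gamma$ throughout it.
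\item[(ii)] The constant decoder $1$ has value $\gamma-\sigma$ everywhere.
\item[(iii)] The test is $\big(\gamma-\sigma+C\sigma^2,\ \exp(-c_1K/\sigma^2)\big)$-sound.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\lambda=\min\{\gamma,1-\gamma\}/14$ and $\nu=(d+1)\sigma/(2\lambda)$. Choose $\sigma_0$ so that $\nu\le\frac12$; then $\sigma\le\lambda$.

\emph{Channels.} Let $\mathcal C$ be a set of $d+2$ colours. Draw a uniform tuple in $\mathcal C^d$, and then a uniform colour $c$ among those absent from it. Let $\mathcal A_c$ be the law of the tuple given $c$. Define $\mathcal A_{c,c'}$ in the same way, using a uniform ordered pair of distinct absent colours. By symmetry, the colour and the pair are uniformly distributed. So both families are channels that preserve the uniform distribution.

Let $\Sigma=\mathcal C^K$, and let $\Omega$ consist of the triples $(l,c,c')$ with $l\in[K]$ and $c\ne c'$. We view an element of $\Sigma^d$ as $K$ tuples in $\mathcal C^d$. Given $(l,c,c')$, the channels $P_+$ and $P_-$ draw these tuples independently. All but the $l$-th are uniform, and the $l$-th has law
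\[
(1-\nu)\mathcal A_{c,c'}+\nu\mathcal A_c\quad\text{for }P_+,\qquad(1-\nu)\mathcal A_{c,c'}+\nu\mathcal A_{c'}\quad\text{for }P_- .
\]
Let $P_0=(P_++P_-)/2$. With $b=\gamma-13\lambda-\sigma\ge0$, the coefficients are
\[
\mu_+=16\lambda+b,\qquad\mu_-=\lambda,\qquad\mu_0=-4\lambda .
\]
Their absolute values sum to at most $\gamma+8\lambda\le1$. Their sum is $\gamma-\sigma$, which proves (ii).

For $f\in L_0^2(\Sigma^d)$, let $f_l$ be its conditional expectation given the $l$-th tuple. Then $\sum_l\|f_l\|_2^2\le\|f\|_2^2$, and $P_\pm f(l,\cdot,\cdot)$ is obtained by applying a contraction to $f_l$. Since $l$ is uniform in $[K]$, we get the first two bounds below. The third follows in the same way, because only the terms with coefficient $\nu$ survive in the difference:
\begin{equation}\label{eq:norms}
\|P_\pm\|\le K^{-1/2},\qquad\|P_0\|\le K^{-1/2},\qquad\|(P_+-P_-)/2\|\le\nu K^{-1/2}.
\end{equation}
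In particular, the three channels have norm at most $\frac34$.

\emph{Decoders.} Split $\Omega$ according to $(l,c)$. The decoder for this part outputs $-1$ exactly when the $l$-th colour of its argument is $c$. Under $\mathcal A_{c,c'}$ and $\mathcal A_c$, the colour $c$ never occurs. Under $\mathcal A_{c'}$, each coordinate equals $c$ with probability $1/(d+1)$. The expectations of the decoder under $P_+,P_0,P_-$ are therefore
\[
1,\qquad1-\frac\nu{d+1},\qquad1-\frac{2\nu}{d+1}.
\]
Its value is $b+13\lambda+2\lambda\nu/(d+1)=\gamma$, which proves (i).

\emph{Soundness.} Exchanging $c$ and $c'$ exchanges $P_+$ and $P_-$. Hence $P_0f$ is even under this exchange, and $(P_+-P_-)f$ is odd. Choose a basis of $L_0^2(\Omega)$ that consists of even and odd functions. For any number $N$ of blocks, the Gaussian input then splits as $X=(X^{\rm ev},X^{\rm od})$, and the three matrices act by
\[
X\mapsto MX^{\rm ev}\quad\text{for }P_0,\qquad X\mapsto MX^{\rm ev}\pm\Delta X^{\rm od}\quad\text{for }P_\pm .
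\]
Call the corresponding Gaussian operators $U^0$ and $U^\pm$. By~\eqref{eq:norms}, we have $\Gamma:=I-MM^\top\succeq I/2$, and $\Theta=\Gamma^{-1/2}\Delta$ has norm at most $\theta:=\nu\sqrt{2/K}\le\nu$.

Let $g$ take values in $[-1,1]$. Fix $X^{\rm ev}$, and put
\[
\psi(y)=1-g(MX^{\rm ev}+\Gamma^{1/2}y)\in[0,2],\qquad\bar\psi=\E\psi(G).
\]
Comparing means and covariances gives $1-U^0g(X)=\bar\psi$ and $1-U^\pm g(X)=U_{\pm\Theta}\psi(X^{\rm od})$. Since $\psi\ge0$ and $\sqrt{\mathcal E_v\mathcal E_{-v}}=\exp(-|v|^2/2)$, the Cauchy--Schwarz inequality shows that for $|v|\le1$,
\[
16H\psi(v)+H\psi(-v)\ge8\sqrt{H\psi(v)H\psi(-v)}\ge8\exp(-|v|^2/2)\,\bar\psi\ge4.8\,\bar\psi .
\]
Apply Corollary~\ref{cor:tail} to $\psi$ with $t=1$, matrices $\Theta,-\Theta$ and coefficients $-16,-1$. Note that $\|\psi\|_2^2\le2\bar\psi$. Except with probability $\exp(-K/(4\nu^2))$ over $X^{\rm od}$, we obtain
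\[
16U_\Theta\psi(X^{\rm od})+U_{-\Theta}\psi(X^{\rm od})\ \ge\ 4.8\,\bar\psi-C_1\theta\sqrt{\bar\psi}\ \ge\ 4\bar\psi-C_1^2\nu^2
\]
for an absolute constant $C_1$. In terms of $g$, this says that $16U^+g+U^-g-4U^0g\le13+C_1^2\nu^2$. Since also $U^+g\le1$,
\[
\mu_+U^+g+\mu_-U^-g+\mu_0U^0g\le b+13\lambda+\lambda C_1^2\nu^2=\gamma-\sigma+\lambda C_1^2\nu^2 .
\]
The bound on the probability holds for every $X^{\rm ev}$, and $\nu$ is a constant multiple of $\sigma$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b), \ref{thm:all}(b) and~\ref{thm:all}(c)]
Use Proposition~\ref{prop:three} with $\sigma=6\eps$. Choose $\eps_0$ so that $\sigma\le\sigma_0$ and $C\sigma\le\frac12$. The test is then $(\gamma-3\eps,s)$-sound, where $s=\exp(-c_1K/(36\eps^2))$. Apply Proposition~\ref{prop:red} with an error parameter $\eta'<\min\{\eps,s\}$. In the No case, every center covers at most $2sn$ strings at threshold $\tau-\eps$.

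For Theorem~\ref{thm:main}(b), take $d=2$, $\eta'\le\delta$ and $K=\lfloor k/(16\delta)\rfloor$. Then $K\ge2k$ and $K\ge k/(32\delta)$. Any $k$ of the $4K$ parts form at least a $4\delta$ fraction of $\Omega$, so $\OPT\ge3\delta n$ in the Yes case. A solution to Problem~\ref{prob} must then cover at least $2\delta n$ strings. In the No case, fewer than $\delta/s$ centers cannot do so. By Theorem~\ref{thm:221}, the problem is NP-hard for $L<\delta/s$. Since $\ln(1/\delta)\le k/\delta$, we have $\delta/s>2^{ck/(\delta\eps^2)}$ for small enough $c$ and $\eps_0$.

For Theorem~\ref{thm:all}, take $K=\lfloor k/(d+2)\rfloor\ge2$ and $\eta'\le\eta$. Now $k$ decoders serve all of $\Omega$, and $2s\le2^{-ck/\eps^2}$ for small enough $c$ and $\eps_0$. Part (b) is the case $d=2$. Part (c) follows from the last sentence of Proposition~\ref{prop:red}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mec}]
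Use Proposition~\ref{prop:three} with $\gamma=\frac12$, $d=2$, $K=k$ and $\sigma=64\eps$. Choose $\eps_0$ so that $\sigma\le\sigma_0$ and $C\sigma^2\le2\eps$, and put $s=\exp(-c_1k/\sigma^2)$. Apply Proposition~\ref{prop:red} with $\eta\le\min\{s,\eps/3\}$. All $m_i$ are equal, so the error rate of $Y$ is $(1-\bar c(Y))/2$, where $\bar c(Y)=\E_i\max_{y\in Y}\corr(x_i,y)$.

In the Yes case, use the constant decoder and the decoders of $k-1$ parts. These parts form at least $\frac18$ of $\Omega$, so
\[
\bar c(Y)\ge\gamma-\sigma+8\eps-2\eta .
\]
In the No case, every $Y$ with $|Y|\le\eps/(4s)$ satisfies
\[
\bar c(Y)\le\gamma-\sigma+2\eps+\eta+2|Y|(s+\eta)\le\gamma-\sigma+3\eps+\eta .
\]
The two bounds differ by at least $4\eps$, so the error rates differ by at least $2\eps$. Finally, $\eps/(4s)\ge2^{ck/\eps^2}$ for small enough $c$ and $\eps_0$.
\end{proof}

\begin{corollary}\label{cor:rank}
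There are $c',\eps_0>0$ such that the following task is NP-hard for all $k\ge2$ and $0<\eps\le\eps_0$. Given a partial $\pm1$ matrix, find a matrix with entries in $[-1,1]$ and rank at most $c'k/(\eps^2\log(1/\eps))$ whose mean absolute error on the known entries is at most $\eps$ larger than that of the best matrix with entries in $[-1,1]$ and rank at most $k$.
\end{corollary}
\begin{proof}
Use the instances of the last proof, with the strings as rows. For $x=\pm1$ and $|z|\le1$ we have $|x-z|=1-xz$. So $k$ centers $Y$ give a matrix of rank at most $k$ with error $1-\bar c(Y)$.

Conversely, the rows of a matrix of rank $r$ with entries in $[-1,1]$ have an $\eps$-net of size $(3/\eps)^r$ in the maximum norm, by a volume argument in the row space. Each net point is within $\eps$ of an average of $\lceil2/\eps\rceil$ sign vectors. A matrix of rank $r$ and error $E$ thus gives a set $Y$ of at most $(3/\eps)^{r+1}$ centers with $\bar c(Y)\ge1-E-2\eps$. For small $c'$ and $\eps_0$ we have $|Y|\le2^{ck/\eps^2}$, and a gap of $2\eps$ remains between the two cases.
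\end{proof}

\subsection{The Exact Exponent}

Our second test realizes a worst measure in the definition of $V$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Choose $0<t<t^*$ and $0<\beta'\le\beta$ with $(1-\beta')t^2/2>\kappa-\beta$. By Lemma~\ref{lem:V}, some $\mu\in\mathcal M_\gamma$ has $V_\mu(t)<\gamma'$. We may assume that $\mu$ consists of finitely many rational masses $\mu_j$ at rational points $z_j$. For $\gamma=1$, take $\mu=\mu^\circ$. For $\gamma<1$, first mix in a little of $\mu^\circ$ to make $\int z\,d\mu>\gamma$, and then approximate.

Let $K$ be the largest even integer not exceeding $(1-\beta')k/\delta$. Take $d=1$ and $\Omega=[K]$, and let $\Sigma$ be the set of vectors in $\{\pm1\}^K$ with sum zero. Define
\[
P_j(q\mid l)=\frac{1+z_jq_l}{|\Sigma|}.
\]
These channels preserve the uniform distribution because $\sum_lq_l=0$. The decoder $q\mapsto q_l$ has value $\sum_j\mu_jz_j\ge\gamma$ at $l$.

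For mean-zero $f$ we have $P_jf(l)=z_j\E[f(q)q_l]$. Hence $M_j=z_jM$ for a single matrix $M$. The Gram matrix of the functions $q_l$ has ones on the diagonal and $-1/(K-1)$ elsewhere, so its largest eigenvalue is $K/(K-1)$. It follows that $\|M\|\le\theta:=(K-1)^{-1/2}$, which is at most $\frac12$ for large $K$.

Let $|g|\le1$ and $|v|\le t$. Then $\sum_j\mu_jHg(z_jv)$ is at most the total variation of the signed mixture $\sum_j\mu_j\mathcal N(z_jv,I)$. Integrating out the directions orthogonal to $v$ shows that this total variation is $V_\mu(|v|)\le V_\mu(t)$. By Corollary~\ref{cor:tail}, the test is $(\gamma_0,s)$-sound with
\[
\gamma_0=V_\mu(t)+4\exp(3t^2)\,\theta,\qquad s=\exp\big(-t^2(K-1)/2\big).
\]
When $k/\delta$ is large, $\gamma_0<\gamma'$.

Apply Proposition~\ref{prop:red} under $\mathsf H_1$, with $\eta<\min\{\gamma'-\gamma_0,\ s,\ \beta'\delta/2\}$. Since $\delta\le1-\beta'$, some $k$ decoders serve a fraction $\min\{1,k/K\}\ge\delta/(1-\beta')\ge(1+\beta')\delta$ of $\Omega$. In the Yes case, therefore, $\OPT-\delta n\ge\beta'\delta n/2$. In the No case, $L$ centers cover at most $2Lsn$ strings at threshold $\tau'$. So Problem~\ref{prob} is NP-hard for $L<\beta'\delta/(4s)$. This bound exceeds $\exp((\kappa-\beta)k/\delta)$ once $k/\delta$ is large.
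\end{proof}

The formula for $\kappa(1,\tau')$ is part of Lemma~\ref{lem:V}, so the proof of Theorem~\ref{thm:exact} is complete.

\section{Discussion and Future Work}

Dargaj et al.~\cite{DFG} asked whether the missing entries are the source of hardness. Once the threshold has some slack, our results give a quantitative answer. To cover a coverable instance, $k$ centers suffice for complete strings, whereas arbitrary patterns of missing entries can force $2^{\Omega(k/\eps^2)}$ centers (Theorem~\ref{thm:all}(c), under its hypothesis). We have not addressed their questions about complete strings at the exact threshold.

Three questions remain about the relaxed problem. First, our algorithm uses a factor of $\log n$ to cover every string, and we do not know whether this factor is necessary. Second, the lower bound in Theorem~\ref{thm:exact} uses instances that are not perfectly coverable. It would be interesting to know whether $\kappa(\tau,\tau')$ is also the optimal exponent under the promise $\OPT=n$. Third, ballots and sequencing reads have structured patterns of missing entries. One would like to know which patterns allow a number of centers polynomial in $k$ and $1/\eps$.

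\end{document}
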